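# A Graph-Independent Stability Condition for the Self-Excited Ising Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Runaway of activity is studied in a noisy binary choice game (Ising game) in which every strategy flip makes the neighbouring agents revise their choices more often. The game is played on an arbitrary finite connected graph, with memory kernels from a class that includes exponential and power-law ones. We ask whether a fixed, weak spillover can always be made explosive by a suitable choice of the graph. Without strategic interaction it can. We prove that for ferromagnetic couplings $\mathcal J_{ij}$, and in the absence of opposed individual preferences, it cannot: the mean activity stays bounded in time whenever the integrated kernel on each edge is at most $\sinh(2\beta\mathcal J_{ij})$. The condition involves neither the degrees nor the size of the graph, and the function $\sinh(2\beta\mathcal J)$ cannot be increased at any positive coupling. For identical edges it gives the worst-case threshold within a factor $4/3$, and asymptotically exactly at high and low temperatures. With opposed preferences no such condition exists.

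## 1 Introduction

Noisy binary choice games connect game theory with the statistical physics of spin systems [1, 2, 3]. When agents revise their strategies at a constant rate and follow the logit rule, the game is the Glauber dynamics of an Ising model. Antonov, Leonidov and Semenov [4] added activity spillover, by which a flip temporarily raises the revision rates of the neighbouring agents. They defined the game on a general graph and analysed it on a large complete graph with an exponential memory kernel. There the activity either relaxes or grows exponentially. The mean-field phase diagram was described further in [5], which names other topologies and other kernels as unexplored directions.

For an ordinary Hawkes process [6] the effect of topology is well known. If an event triggers on average $\kappa$ events at each neighbouring node, the process is supercritical once the largest adjacency eigenvalue exceeds $1/\kappa$. Every $\kappa>0$ is therefore explosive on a sufficiently well connected graph. Standard stability conditions for nonlinear and state-dependent Hawkes processes [7, 8] rest on comparison with a linear process and depend on the graph in the same way. Stability beyond such a comparison is raised as a problem in [9], for intensities that are multiplied by a state-dependent factor, as they are in the Ising game.

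The question of the present paper is whether connectivity alone can also make the Ising game explode. An added edge carries spillover, but it also helps to lock the two agents into a common choice, and a revision that ends without a flip excites nobody. We show that the second effect controls the first on every finite graph, provided that the couplings are ferromagnetic and no two agents have opposed intrinsic preferences. If a flip of agent $j$ induces on average $\kappa_{ij}$ revisions of her neighbour $i$, and

$$\kappa_{ij}\le \sinh(2\beta\mathcal J_{ij})\quad\text{for all neighbours } i,j, \tag{1}$$

then the mean activity is bounded in time. The kernels are assumed to be integrable and to decrease at most exponentially fast. The core of the proof is a spectral inequality for Ising ferromagnets, which we derive from the Griffiths–Hurst–Sherman (GHS) inequality [10]. The closest earlier result we know is that of Saade, Krzakala and Zdeborová [11], whose Bethe Hessian contains the same edge weights $\frac12\sinh(2\beta\mathcal J_{ij})$. They bound correlations from above at high temperature. The inequality needed here goes in the opposite direction and holds at all temperatures.

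The paper is organised in the following way. In Section 2 we describe the game and show that its stability is decided by a branching ratio computed in the equilibrium Ising model. In Section 3 we prove that (1) keeps this ratio below one. We then show in what sense (1) is optimal, and that opposed preferences destroy it. Section 4 contains the conclusions.

## 2 Self-excited Ising game on a graph

### 2.1 Game description

We consider $N\ge2$ agents on a finite connected graph $\mathcal G$, with strategies $s_i=\pm1$ and neighbourhoods $\mathcal V_i$. The couplings $K_{ij}=\beta\mathcal J_{ij}\ge0$ are symmetric and vanish unless $i$ and $j$ are neighbours. We also allow an intrinsic preference (external field) $B_i\in\mathbb R$. An agent who revises her strategy flips it with probability

$$\gamma_i(\mathbf s)=\tfrac12\left[1-s_i\tanh H_i\right],\qquad H_i=B_i+\sum_jK_{ij}s_j .$$

The game starts from an arbitrary configuration. Let $n_j(t)$ be the number of flips of agent $j$ in $(0,t]$. Agent $i$ flips at rate $\lambda_i(t-)\gamma_i(\mathbf s(t-))$, where

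$$\lambda_i(t)=\lambda_0+\sum_{j\in\mathcal V_i}\int_{(0,t]}h_{ij}(t-u)\,dn_j(u),\qquad \lambda_0>0. \tag{2}$$

Throughout the paper the kernel of each ordered pair of neighbours is positive and continuously differentiable on $[0,\infty)$, and for some $L<\infty$ it satisfies

$$-Lh_{ij}\le h_{ij}'\le0,\qquad \kappa_{ij}=\int_0^\infty h_{ij}(t)\,dt<\infty. \tag{3}$$

For all other pairs we put $h_{ij}=0$ and $\kappa_{ij}=0$. The game of [4] has identical couplings, $B_i=0$ and $h(t)=\mu e^{-bt}$, so that $\kappa=\mu/b$. Power-law kernels $\mu(1+bt)^{-\eta}$ with $\eta>1$ also satisfy (3).

Write $|\lambda|=\sum_i\lambda_i$. We call the game *stable* if $\sup_t\mathbb E|\lambda(t)|<\infty$. We say that it *runs away* if there is $\alpha>0$ such that almost surely

$$0<\liminf_{t\to\infty}e^{-\alpha t}|\lambda(t)|\le\limsup_{t\to\infty}e^{-\alpha t}|\lambda(t)|<\infty .$$

By Fatou's lemma these two properties exclude each other.

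Angular brackets denote averages over the Gibbs measure

$$\pi(\mathbf s)\propto\exp\Big(\sum_{i<j}K_{ij}s_is_j+\sum_iB_is_i\Big).$$

We do not assume that $\pi$ is stationary for the self-excited game. Under $\pi$ the conditional mean of $s_i$ given the other spins is $\tanh H_i$. The equilibrium flip probability $a_i=\langle\gamma_i\rangle>0$ therefore satisfies

$$2a_i=\left\langle\cosh^{-2}H_i\right\rangle=\left\langle(s_i-\tanh H_i)^2\right\rangle. \tag{4}$$

The *branching ratio* $R$ is the spectral radius of the irreducible nonnegative matrix

$$Q_{ij}=\kappa_{ij}a_j .$$

### 2.2 Dynamical evolution

We now show that the game is stable for $R<1$ and runs away for $R>1$. In this subsection $C$ denotes finite constants that may depend on the graph and on the parameters, but not on time or on the history $\mathcal F_t$.

Two elementary bounds will be used repeatedly. First, (2) and (3) give

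$$\lambda_i(t)\ge e^{-L(t-u)}\lambda_i(u),\qquad t\ge u. \tag{5}$$

Second, $|\lambda|$ does not increase between flips, and a flip raises it by at most $h_*=\sum_{ij}h_{ij}(0)$. Given $\mathcal F_u$ and $|\lambda(u)|=\ell$, the number of flips in $(u,u+t]$ is thus stochastically dominated by a birth process whose rate in state $k$ is $\ell+h_*k$. At time $t$ this process is negative binomial, with

$$\text{mean }\ \frac{\ell}{h_*}\left(e^{h_*t}-1\right),\qquad\text{variance }\ \frac{\ell}{h_*}e^{h_*t}\left(e^{h_*t}-1\right). \tag{6}$$

In particular, the game is defined for all times and $\mathbb E|\lambda(t)|$ is locally bounded.

**Averaging at high activity.** When the activity is high, approximately a fraction $a_j$ of the revisions of agent $j$ end in a flip. To make this precise, put

$$D_j(t)=n_j(t)-a_j\int_0^t\lambda_j(u)\,du,\qquad \Delta_k=\sum_j\sup_{k\le t\le k+1}|D_j(t)-D_j(k)| .$$

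By (6), $\mathbb E\Delta_0<\infty$. We claim that

$$\mathbb E[\Delta_k\mid\mathcal F_{k-1}]\le C|\lambda(k-1)|^{1/2},\qquad k\ge1. \tag{7}$$

To prove this, condition on $\mathcal F_{k-1}$ and shift time so that $k-1$ becomes $0$. Write $\ell=|\lambda(0)|\ge N\lambda_0$ and $\Delta=\Delta_k$.

*Step 1: an upper bound on the rates.* If $Z$ is the number of flips in $(0,2]$, then $\sup_{[0,2]}|\lambda|\le\ell+h_*Z$ and $\Delta\le Z+\ell+h_*Z$. With $A=e^{2h_*}+1$, equation (6) and Chebyshev's inequality give

$$\mathbb E\Delta^2\le C\ell^2,\qquad \mathbb P\Big(\sup_{[0,2]}|\lambda|>A\ell\Big)\le C/\ell. \tag{8}$$

*Step 2: a lower bound on the rates.* Let $\gamma_*=\min_{i,\mathbf s}\gamma_i(\mathbf s)>0$ and $c=\gamma_*e^{-L}/N$. Suppose that $\lambda_j(u)\ge x$. By (5), the number of flips of $j$ in $(u,u+1/N]$ dominates a Poisson variable of mean $cx$. It is therefore at least $cx/2$, except with conditional probability at most $4/(cx)$. In that case every neighbour $i$ of $j$ has $\lambda_i(u+1/N)\ge h_{ij}(1)cx/2$, while $j$ herself retains a rate of at least $e^{-L}x$.

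Start from an agent with $\lambda_j(0)\ge\ell/N$ and apply this on $N$ successive intervals. Since $\mathcal G$ is connected, there is a constant $\delta>0$ such that

$$\mathbb P\Big(\min_i\lambda_i(1)<\delta e^L\ell\Big)\le C/\ell. \tag{9}$$

*Step 3: a corrector.* Define the event

$$\mathcal E=\Big\{\min_i\lambda_i(1)\ge\delta e^L\ell,\ \ |\lambda(1)|\le A\ell\Big\}\in\mathcal F_1 .$$

Let $\tau$ be the smaller of $2$ and the first time $t\ge1$ at which $|\lambda(t)|>A\ell$. By (8) and (9), the event $\mathcal E\cap\{\tau=2\}$ has probability at least $1-C/\ell$. On $\mathcal E$, for $1\le t\le\tau$, the vector $\lambda(t)/\ell$ stays in the compact convex set

$$\mathcal X=\{x:\ x_i\ge\delta\text{ for all } i,\ \ |x|\le A+h_*/(N\lambda_0)\}.$$

We use the Poisson equation, a standard tool of averaging theory (see e.g. [12]). Let $\mathbf s^i$ be $\mathbf s$ with spin $i$ flipped. For fixed rates $x\in(0,\infty)^N$ the generator

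$$\mathcal L_xf(\mathbf s)=\sum_ix_i\gamma_i(\mathbf s)\,[f(\mathbf s^i)-f(\mathbf s)]$$

is irreducible and reversible with respect to $\pi$. It is thus invertible on functions of zero $\pi$-mean. Fix $j$ and let $g(x,\cdot)$ be the zero-mean solution of

$$\mathcal L_xg=-x_j(\gamma_j-a_j). \tag{10}$$

The function $g$ is smooth in $x$ and does not change when $x$ is multiplied by a positive number. On $\ell\mathcal X$ it is therefore bounded by $C$, and it is Lipschitz in $x$ with constant $C/\ell$.

On $\mathcal E$ the total variation of $\lambda$ over $[1,\tau]$ is at most $C\ell$. Indeed, the continuous decrease is at most $L\int_1^\tau|\lambda|\,du\le C\ell$, and the sum of the upward jumps equals this decrease plus $|\lambda(\tau)|-|\lambda(1)|$. Hence the changes of the first argument contribute at most $C$ to the increment of $g(\lambda(t),\mathbf s(t))$. Since $g$ is bounded, the contribution of the second argument is bounded too:

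$$\Big|\sum_i\int_{(1,t]}\nabla_ig\,dn_i\Big|\le C,\qquad 1\le t\le\tau,$$

where $\nabla_ig(u)=g(\lambda(u-),\mathbf s^i(u-))-g(\lambda(u-),\mathbf s(u-))$.

Introduce the martingales $M_i(t)=n_i(t)-\int_0^t\lambda_i\gamma_i\,du$. By (10),

$$\sum_i\int_{(1,t]}\nabla_ig\,dn_i=\sum_i\int_{(1,t]}\nabla_ig\,dM_i-\int_1^t\lambda_j(\gamma_j-a_j)\,du .$$

As $dD_j=dM_j+\lambda_j(\gamma_j-a_j)\,du$, we obtain on $\mathcal E$

$$\Big|D_j(t)-D_j(1)-\sum_i\int_{(1,t]}(\delta_{ij}+\nabla_ig)\,dM_i\Big|\le C,\qquad 1\le t\le\tau .$$

The martingale in this formula, stopped at $\tau$, has predictable quadratic variation at most $C\ell$. Doob's inequality gives $\mathbb E[\Delta;\ \mathcal E,\ \tau=2]\le C\ell^{1/2}$. By (8) and the Cauchy–Schwarz inequality, the complementary event contributes at most $(C\ell^2)^{1/2}(C/\ell)^{1/2}$. This proves (7).

**The case $R<1$.** Equation (2) can be rewritten as

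$$\lambda_i(t)=\lambda_0+\sum_ja_j\int_0^th_{ij}(t-u)\lambda_j(u)\,du+\sum_j\int_{(0,t]}h_{ij}(t-u)\,dD_j(u). \tag{11}$$

The kernels are monotone, so integration by parts on unit intervals gives

$$\Big|\int_{(0,t]}h_{ij}(t-u)\,dD_j(u)\Big|\le2\sum_{0\le k<t}h_{ij}\big((t-k-1)_+\big)\,\Delta_k .$$

The kernel values in this sum add up to at most $2h_{ij}(0)+\kappa_{ij}$. Let $v$ be a positive vector with $Qv=Rv$, and put

$$Y_T=\sup_{t\le T}\max_i\frac{\mathbb E\lambda_i(t)}{v_i}<\infty .$$

Taking expectations in (11) and using (7) with Jensen's inequality, we find

$$Y_T\le RY_T+C+CY_T^{1/2}.$$

For $R<1$ this bounds $Y_T$ uniformly in $T$, and the game is stable.

**The case $R>1$.** Put $Q_{ij}(\alpha)=a_j\int_0^\infty e^{-\alpha t}h_{ij}(t)\,dt$. As $\alpha$ grows from $0$, the spectral radius of $Q(\alpha)$ decreases continuously from $R$ to $0$. Choose $\alpha>0$ at which it equals one, and a positive vector $p$ with $\sum_ip_iQ_{ij}(\alpha)=p_j$. We use the analogue of the reproductive value of a branching process [13],

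$$W(t)=\int_t^\infty e^{-\alpha r}\sum_ip_i\Big[\lambda_0+\sum_j\int_{(0,t]}h_{ij}(r-u)\,dn_j(u)\Big]dr .$$

The square bracket lies between $e^{-L(r-t)}\lambda_i(t)$ and $\lambda_i(t)$, so that

$$\frac{p\cdot\lambda(t)}{\alpha+L}\le e^{\alpha t}W(t)\le\frac{p\cdot\lambda(t)}{\alpha}. \tag{12}$$

It therefore suffices to prove that $W(t)$ has a finite positive limit almost surely.

Between flips $\dot W=-e^{-\alpha t}p\cdot\lambda$, and a flip of $j$ adds $e^{-\alpha t}p_j/a_j$ to $W$. Consequently

$$dW=e^{-\alpha t}\sum_j\frac{p_j}{a_j}\,dD_j,\qquad W(t+1)\ge e^{-\alpha-L}W(t). \tag{13}$$

Let $\omega_k=\sup_{k\le t\le k+1}|W(t)-W(k)|$. Integration by parts gives $\omega_k\le Ce^{-\alpha k}\Delta_k$, so by (7) and (12)

$$\mathbb E[\omega_k\mid\mathcal F_{k-1}]\le Ce^{-\alpha k/2}W(k-1)^{1/2},\qquad k\ge1. \tag{14}$$

Fix an integer $q\ge0$ and write $\mathbb E_q$ for expectation given $\mathcal F_q$. By (6) and (12) we have $\mathbb E_qW(q+1)\le CW(q)$ and $e^{-\alpha q}\le CW(q)$. Summing (14) then shows that the finite numbers $y_r=\max_{q\le k\le r}\mathbb E_qW(k)$ satisfy

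$$y_r\le CW(q)+C\,(W(q)\,y_r)^{1/2}.$$

Thus $y_r\le CW(q)$ for all $r$. Substituting this into (14) and using (12) again, we get

$$\mathbb E_q\sum_{k\ge q+1}\omega_k\le Ce^{-\alpha q/2}W(q)^{1/2}\le CW(q)\,|\lambda(q)|^{-1/2}. \tag{15}$$

In particular, $W(t)$ converges almost surely to a finite limit $W_\infty$.

By (13), the event $W_\infty=0$ requires the sum in (15) to be at least $e^{-\alpha-L}W(q)$. Markov's inequality gives

$$\mathbb P(W_\infty=0\mid\mathcal F_q)\le C_0|\lambda(q)|^{-1/2}$$

with a constant $C_0$. Whatever the history up to time $q-1$, the number of flips in $(q-1,q]$ dominates a Poisson variable of mean $\lambda_0\gamma_*$. Each of these flips adds at least a fixed positive amount to $|\lambda(q)|$. Hence $|\lambda(q)|\ge4C_0^2$ with conditional probability at least some constant $\varepsilon>0$, and $\mathbb P(W_\infty>0\mid\mathcal F_{q-1})\ge\varepsilon/2$ for all $q\ge1$. By Lévy's zero–one law, $W_\infty>0$ almost surely.

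We have proved the following criterion.

**Theorem 1.** *On a finite connected graph, with kernels satisfying (3) and arbitrary preferences $B_i$, the game is stable if $R<1$ and runs away if $R>1$.*

As a check, take the complete graph with $K_{ij}=\beta J/N$, $B_i=0$ and $h(t)=(\mu/N)e^{-bt}$. The average choice concentrates on the stable solutions $\pm m_{\rm eq}$ of the Curie–Weiss equation [14], so that

$$R\to\frac{\mu}{2b}\,(1-m_{\rm eq}^2),\qquad N\to\infty. \tag{16}$$

In the rescaled variables of [4] the threshold $R=1$ becomes $1-m_{\rm eq}^2=b$, as found there.

## 3 Stability on arbitrary graphs

### 3.1 Bound on the branching ratio

By Theorem 1 it remains to bound $R$, which is a problem about the equilibrium Ising model.

**A consequence of the GHS inequality.** Consider any finite ferromagnet in fields $y_j\ge0$, with magnetisations $m_k$. The Griffiths inequalities [15] state that $m_k\ge0$ and $\operatorname{Cov}(s_j,s_k)\ge0$. The GHS inequality [10] states that $\partial^2m_k/\partial y_j\partial y_l\le0$ for all $j,k,l$. A classical consequence is $\sum_jy_j\operatorname{Cov}(s_j,s_k)\le m_k$. We need the stronger form that results from making the same concavity argument in the variables $z_j=\tanh y_j$.

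For $j\ne l$,

$$\frac{\partial^2m_k}{\partial z_j\partial z_l}=\cosh^2y_j\,\cosh^2y_l\,\frac{\partial^2m_k}{\partial y_j\partial y_l}\le0 .$$

For $j=l$, let primes denote averages taken at $y_j=0$ with the other fields unchanged. Then

$$m_k=\frac{m_k'+z_j\langle s_js_k\rangle'}{1+z_jm_j'},\qquad \frac{\partial^2m_k}{\partial z_j^2}=-\frac{2m_j'\,\big(\langle s_js_k\rangle'-m_j'm_k'\big)}{(1+z_jm_j')^3}\le0$$

by the Griffiths inequalities. The function $r\mapsto m_k(rz)$ is therefore concave on $[0,1]$. It vanishes at $r=0$, so its derivative at $r=1$ does not exceed its value there. Since $z_j\,\partial/\partial z_j=\frac12\sinh(2y_j)\,\partial/\partial y_j$, this reads

$$\sum_j\tfrac12\sinh(2y_j)\operatorname{Cov}(s_j,s_k)\le m_k. \tag{17}$$

**Conditioning on one agent.** We return to the game and first assume that all $B_i=0$. Put

$$w_{ij}=\tfrac12\sinh2K_{ij},\qquad G_{ij}=\langle s_is_j\rangle\ge0,\qquad e_i=\sum_jw_{ij}G_{ij},\qquad \chi_i=\sum_kG_{ik}\ge1 .$$

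Conditionally on $s_i=+1$, the other spins form a ferromagnet in the fields $y_j=K_{ij}$. By the global flip symmetry, its magnetisations are $G_{ik}$ and its covariances are $G_{jk}-G_{ij}G_{ik}$. Inequality (17) gives

$$\sum_jw_{ij}G_{jk}\le(1+e_i)\,G_{ik}-\delta_{ik} \tag{18}$$

for $k\ne i$. For $k=i$ both sides equal $e_i$, so (18) holds for all $k$.

**The flip probability.** The number $e_i$ also controls $a_i$. Let $F_i=\sum_jw_{ij}s_j$, so that $\langle s_iF_i\rangle=e_i$. Multiplying (18) by $w_{ik}$ and summing over $k$ gives

$$\langle F_i^2\rangle\le(1+e_i)\,e_i .$$

By (4), $2a_i$ is the smallest mean square error with which $s_i$ can be predicted from the other spins. It is at most the error of the linear predictor $F_i/(1+e_i)$:

$$2a_i\le\Big\langle\Big(s_i-\frac{F_i}{1+e_i}\Big)^2\Big\rangle\le1-\frac{2e_i}{1+e_i}+\frac{e_i}{1+e_i}=\frac1{1+e_i}. \tag{19}$$

Now sum (18) over $k$, multiply by $2a_i$ and use (19). The factor $1+e_i$ cancels, and we obtain

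$$a_i\sum_j\sinh(2K_{ij})\,\chi_j\le\chi_i-2a_i. \tag{20}$$

**Preferences of one sign.** If all $B_i\ge0$, we add Griffiths' ghost spin $s_0$, with couplings $K_{0i}=B_i$. The enlarged ferromagnet has no field, and conditioning it on $s_0=+1$ gives $\pi$. The function $\cosh^{-2}(B_is_0+\sum_jK_{ij}s_j)$ is even, so the numbers $a_i$ are the same in both systems. We apply (20) to the enlarged system and drop the nonnegative term $j=0$. This gives (20) for the original system, with

$$\chi_i=|\langle s_i\rangle|+\sum_{k=1}^N\langle s_is_k\rangle. \tag{21}$$

The case in which all $B_i\le0$ follows by a global flip.

Finally, suppose that (1) holds. By (20), the positive vector $v_i=\chi_i/a_i$ satisfies

$$(Qv)_i=\sum_j\kappa_{ij}\chi_j\le v_i-2 .$$

The spectral radius of a nonnegative matrix $Q$ is at most $\max_i(Qv)_i/v_i$. Together with Theorem 1, this proves the main result.

**Theorem 2.** *Let $\mathcal G$ be any finite connected graph and let the kernels satisfy (3). Suppose that the preferences $B_i$ are all nonnegative or all nonpositive, and that $\kappa_{ij}\le\sinh2K_{ij}$ for all neighbours $i,j$. Then, with $\chi_i$ given by (21),*

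$$R\le1-\min_i\frac{2a_i}{\chi_i}<1,$$

*and the game is stable.*

In particular, the game of [4] with coupling $\mathcal J$ and kernel $\mu e^{-bt}$ on each edge is stable on every finite connected graph when $\mu\le b\sinh(2\beta\mathcal J)$.

### 3.2 Optimality of the condition

On a large complete graph, in the normalisation of (16), condition (1) becomes $\mu/b\le2\beta J$. At the critical point $\beta J=1$ this is exactly the threshold given by (16). We now show that (1) is also accurate when the couplings are not small.

**Identical edges.** Let $K_{ij}=K>0$ and $\kappa_{ij}=\kappa$ on all edges, and let $B_i=0$. Denote by $\kappa_*(K)$ the infimum of the values of $\kappa$ for which the game runs away on some finite connected graph. By Theorem 1 it does not depend on the shape of the kernels, and by Theorem 2 it is at least $\sinh2K$.

For an upper bound put $\theta=\tanh K$ and $d=\lceil1/\theta\rceil\ge2$, so that $1/d\le\theta<1/(d-1)$. There are connected $d$-regular graphs of arbitrarily large girth [16]. On the $d$-regular tree the zero-field Gibbs measure is unique when $(d-1)\theta<1$ [17, Ch. 12]. We condition on the boundary of a large ball around an agent $i$ and let the girth grow. By uniqueness, the law of her neighbours converges, uniformly in $i$, to their law on the tree with free boundary conditions.

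This limiting law is the uniform distribution on $\{\pm1\}^d$ reweighted by $\cosh H$, where $H=K(s_1+\dots+s_d)$. Writing $\mathbb E_0$ for the uniform average, we get from (4) and Jensen's inequality

$$2a_i\to\frac{\mathbb E_0[1/\cosh H]}{\mathbb E_0\cosh H}\ge(\mathbb E_0\cosh H)^{-2}=(1-\theta^2)^d. \tag{22}$$

The ratio $R$ lies between the smallest and the largest row sum of $Q$, so it converges to $\kappa d\lim a_i$.

If $d=2$, that is $\theta\ge1/2$, the graphs are cycles and the limit in (22) equals $1/\cosh2K$. Thus $\kappa_*(K)\le\cosh2K$. The ratio of this bound to $\sinh2K$ is $(1+\theta^2)/(2\theta)$, which is at most $5/4$ and tends to $1$ as $K\to\infty$.

If $d\ge3$, then (22) and the identity $\sinh2K=2\theta/(1-\theta^2)$ give

$$\frac{\sinh2K}{\kappa_*(K)}\ge d\theta\,(1-\theta^2)^{d-1}\ge d\theta\,\big[1-(d-1)\theta^2\big].$$

The last expression is concave in $\theta$. At the ends of the interval $[1/d,\,1/(d-1)]$ it equals $1-(d-1)/d^2$ and $1-1/(d-1)^2$. Both values are at least $3/4$, and both tend to $1$ as $K\to0$.

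**Unequal edges.** Fix $K_0>0$ and $\varepsilon>0$, put $\theta=\tanh K_0$ and choose $0<J<1/(1+\theta)$. Take the complete graph on an even number $N>J/K_0$ of agents, with $B_i=0$, and split the agents into pairs. Within a pair let the coupling be $K_0$ and the spillover $\sinh2K_0+\varepsilon$. On all other edges let the coupling be $J/N$ and the spillover $\sinh(2J/N)$.

We first show that $S=\sum_is_i$ satisfies $\langle S^2\rangle=O(N)$. We have $\pi\propto e^{JS^2/2N}\nu$, where under $\nu$ the pairs are independent and have coupling $K_0-J/N$. The sum of the spins in a pair is $\pm2$ with total probability $q\in[\frac12,\frac{1+\theta}2]$, and is $0$ otherwise. Since $(2k-1)!!\ge2^{k-1}\ge q^{1-k}$ for $k\ge1$, comparison of Taylor coefficients gives $1-q+q\cosh2u\le e^{2qu^2}$. Hence

$$\mathbb E_\nu e^{uS}\le e^{N(1+\theta)u^2/2}.$$

Choose $J'$ with $J<J'<1/(1+\theta)$. Averaging over a centred Gaussian $u$ of variance $J'/N$ gives $\mathbb E_\nu e^{J'S^2/2N}\le(1-(1+\theta)J')^{-1/2}$. As $\mathbb E_\nu e^{JS^2/2N}\ge1$, the average $\langle e^{(J'-J)S^2/2N}\rangle$ is bounded in $N$. Thus $\langle S^2\rangle=O(N)$.

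It follows that $|H_i|\to K_0$ in probability, so that $2a_i\to1-\theta^2$. All row sums of $Q$ are equal, and therefore

$$R\to\frac{1-\theta^2}2\,\big(\sinh2K_0+\varepsilon+2J\big)=\theta+(1-\theta^2)J+\frac{(1-\theta^2)\varepsilon}2 .$$

The first two terms add up to $1$ at $J=1/(1+\theta)$. For $J$ close to this value and $N$ large we thus have $R>1$.

**Opposed preferences.** Fix any $K>0$ and $\kappa>0$, and use these values on all edges of the complete bipartite graph with two groups of $n$ agents. Let $B_i=nK$ in the first group and $B_i=-nK$ in the second. Let $x$ and $y$ be the numbers of agents in the first and second group who play against their preference. The Gibbs weight of a configuration is proportional to $e^{-4Kxy}$. The local field is $2Ky$ in the first group and $-2Kx$ in the second. By (4) and symmetry,

$$2a_i\ge\pi(y=0)=\frac{2^n}{Z_n},\qquad Z_n=\sum_{x,y}\binom nx\binom ny e^{-4Kxy}.$$

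The sum $Z_n$ is at most twice its part with $y\le x$. Separating the cases $y=0$, $1\le y\le n^{2/3}$ and $y>n^{2/3}$, we find

$$Z_n\le2\Big[2^n+(n+1)^{n^{2/3}}(1+e^{-4K})^n+4^ne^{-4Kn^{4/3}}\Big]=2^{n+1}(1+o(1)).$$

Hence $a_i\ge\frac14-o(1)$ for all $i$, and $R\ge(\frac14-o(1))\,\kappa n\to\infty$. In this example, for about half of the Gibbs mass one group is unanimous and leaves the other indifferent. For the other half the roles are exchanged, so both groups remain active on average.

By Theorem 1, the three constructions prove the following.

**Theorem 3.** *Let the kernels satisfy (3).*

*(a) For identical edges and $B_i=0$, every $K>0$ satisfies*

$$\sinh2K\le\kappa_*(K)\le\tfrac43\sinh2K .$$

*Moreover, $\kappa_*(K)/\sinh2K\to1$ both as $K\to0$ and as $K\to\infty$.*

*(b) For every $K_0>0$ and $\varepsilon>0$ there is a game with $B_i=0$ that runs away, in which $\kappa_{ij}=\sinh2K_0+\varepsilon$ on the edges with coupling $K_0$ and $\kappa_{ij}=\sinh2K_{ij}$ on all other edges. Thus the function $\sinh2K$ in Theorem 2 cannot be increased at any $K>0$.*

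*(c) If preferences of both signs and of arbitrary size are allowed, then for every $K>0$ and $\kappa>0$ there is a game that runs away and has these values on all edges.*

## 4 Conclusion

The self-excited Ising game was considered on arbitrary finite connected graphs, for a class of memory kernels that includes exponential and power-law ones. Its activity is governed by a branching ratio in which the spillover is weighted by equilibrium flip probabilities. For ferromagnetic couplings and preferences of one sign, the loss of flips caused by coordination compensates for any increase in connectivity. The edgewise condition $\kappa_{ij}\le\sinh(2\beta\mathcal J_{ij})$ then guarantees stability on every such graph. It cannot be relaxed at any positive coupling, and the complete graph of [4] saturates it asymptotically at its critical temperature. With sufficiently strong opposed preferences, an arbitrarily weak spillover can cause runaway.

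The dynamical statements concern a fixed finite graph at long times. The stability condition is independent of the graph, but we do not claim that the resulting bound on the mean activity is. The borderline case $R=1$ and the exact value of $\kappa_*(K)$ at finite $K$ are left open.
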